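# The Sample Complexity of Guided Zeroth-Order Optimization When the Data Are Chosen by Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex optimization with a known loss and an unknown decision-dependent distribution. Without a model of the distribution, the best known bound for finding an $\epsilon$-stationary point in dimension $d$ is $O(d^2\epsilon^{-6})$ samples, whether or not the method uses the loss. We determine what the loss is worth when the data are bounded, Lipschitz choices of utility-maximizing agents with unknown, heterogeneous utilities. If the loss depends on the data through $r$ linear functions and $d\ge\epsilon^{-2}$, the minimax sample complexity is
$$\tilde\Theta\big(\epsilon^{-6}\min\{d,\ r^2\epsilon^{-2},\ r\epsilon^{-4}\}^2\big).$$
For the class $r=1$, which includes revenue and the logistic loss, this is $\tilde\Theta(\epsilon^{-10})$, independent of the dimension. The upper bound comes from a guided method based on the Slutsky symmetry of individual choices. The lower bound holds for all randomized algorithms. It uses a rational population whose full responses reveal only one noisy scalar about the next descent direction.

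## 1. Introduction

This paper concerns the performative prediction problem (Perdomo et al., 2020)
$$\min_{x\in X}\ F(x):=\mathbb E_{(\xi,y)\sim D(x)}[f(x,\xi,y)].\tag{1}$$
The loss $f$ is known and $F$ may be non-convex. The distribution $D(x)$ of the response $\xi$ and label $y$ can be sampled only by deploying the decision $x$.

Hikima et al. (2025) observed that zeroth-order methods for (1) waste the knowledge of $f$. They tilted the search directions toward the averaged partial gradient $\nabla_xf$ and proved a bound of $O(d^4\epsilon^{-6})$ samples. Their proof holds for an arbitrary guide, so it gains nothing from $f$. The bound has since improved to $O(d^2\epsilon^{-6})$, both without the partial gradient (Hikima & Takeda, 2025) and with it (Chayti et al., 2026). These results leave the motivating question open: how many samples can a known loss save?

The two applications of Hikima et al., pricing and strategic classification, share a structure that these analyses do not use. The decision $x=(w,b)\in\mathbb R^d\times\mathbb R$ defines a payment or score $w^\top z+b$. An agent $\omega$ then chooses
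$$\xi(x,\omega)\in\arg\max_{z\in Z_\omega}U_\omega(w^\top z+b,\ z).\tag{2}$$
In addition, revenue and classification losses depend on $\xi$ through a single linear function. We call the number $r$ of such functions the *rank* of the loss.

We find the sample complexity of (1) under (2), where the utilities are unknown and nonparametric and no agent is observed twice. Define
$$k_*:=\min\{d,\ r^2\epsilon^{-2},\ r\epsilon^{-4}\}.\tag{3}$$
Theorem 4.7 shows that $O(k_*^2\epsilon^{-6})$ samples suffice. Theorem 4.8 gives a matching lower bound, up to logarithms, for $d\ge\epsilon^{-2}$. To our knowledge, these are the first matching bounds for this model.

For fixed rank, the dimension therefore disappears. Both hypotheses are needed for this. If the rank is large, rational agents can force $\tilde\Omega(d^2\epsilon^{-6})$ samples. Agents who need not satisfy (2) can force the same bound at rank one (Proposition 4.9).

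Our method changes the guide. It perturbs the decision along $\nabla_\xi f$ and observes how the responses move. Rationality converts this observation into the gradient of $F$, apart from a remainder that is not directly observed. We show that the remainder lies close to the span of a few sampled responses, so a zeroth-order search in that span recovers it.

**Notation.** Norms are Euclidean or operator norms. The projection onto a closed convex set $S$ is $P_S$. The open unit neighborhood of $X$ is $X^+$. The symbols $\tilde\Theta$ and $\tilde\Omega$ hide logarithmic factors.

## 2. Related Work

### 2.1. Zeroth-Order Optimization Methods

Random-direction gradient estimators (Flaxman et al., 2005) have been applied to (1) by Liu et al. (2024) and Hikima & Takeda (2025). Maheswaranathan et al. (2019) introduced Gaussian directions whose covariance favors a guiding subspace. We use this form of covariance, as did Hikima et al. (2025).

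Chayti et al. (2026) track the unknown part of the gradient and obtain $O(d^2\epsilon^{-6})$. Du et al. (2026) use the known loss in a trust-region model and obtain $O(d^3\epsilon^{-6})$. None of these methods exploits (2). A $d^2$ lower bound for noisy function values goes back to Shamir (2013) in the strongly convex case.

### 2.2. Other Approaches

**Response models (Izzo et al., 2021; Miller et al., 2021; Hamaguchi et al., 2026).** These methods fit a parametric or location-scale model of $D$. We fit no model.

**Symmetry of responses (Slutsky, 1915; Scellier & Bengio, 2017; Kwon et al., 2023).** Equilibrium propagation and fully first-order bilevel methods obtain a gradient by nudging a follower's objective with the leader's loss. Our estimator uses the same reciprocity. Here, however, the correct nudge differs between agents, and each agent responds only once. Econometricians have long known that heterogeneity adds covariance terms to the Slutsky relations (Lewbel, 2001; Hoderlein, 2003). Our bounds measure the cost of such terms for optimization.

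**Lower bounds (Carmon et al., 2020; Arjevani et al., 2023).** We build on the randomly rotated chains of these papers. Gu et al. (2026) prove an $\Omega(\epsilon^{-6})$ bound for bilevel problems with stochastic gradient access, which is a different oracle. Our main difficulty is to realize a hard objective by rational agents whose entire responses are visible.

## 3. Proposed Method

Section 3.1 constructs the gradient estimator, and Section 3.2 states the algorithm.

### 3.1. Our Gradient Estimator

Fix $x\in X$ and $\mu\in(0,1/2]$. Let $A(x)\subseteq\mathbb R^d$ be a subspace of dimension at most $r$ that contains every $\nabla_\xi f(x,\xi,y)$. Put
$$E:=A(x)\times\mathbb R,\qquad \Sigma:=\frac{I}{d+1}+\frac{P_E}{r+1},\qquad \lambda:=\frac1{d+1}+\frac1{r+1}.$$
A *probe* draws $u\sim\mathcal N(0,\Sigma)$ and sets $x':=x+\mu u$ and $\theta:=\max\{0,1-2\|x'-x\|\}$. If $\theta>0$, it samples $(\xi,y)\sim D(x')$ and computes
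$$q:=\nabla_\xi f(x,\xi,y),\qquad V:=\theta\,(q,\,-q^\top\xi)\in E,$$
$$h:=\theta\,\nabla_wf(x,\xi,y)+\alpha\,\frac{V^\top u}{\lambda\mu}\,\xi,\tag{4}$$
where $\alpha\in\{0,1\}$ is a parameter. If $\theta=0$, nothing is deployed and $\xi,q,V,h$ are set to zero.

The next lemma locates the bias of $h$. Its assumptions appear in Section 4.1, and all proofs are in the appendices. In Sections 3 and 4 and Appendix A, $C$ denotes constants that depend only on the regularity bound $M$ in those assumptions.

**Lemma 3.1.** *Under Assumptions 4.1–4.4, there is a scalar random variable $\zeta=\zeta(u,\omega)$ such that*
$$\big\|\nabla_wF(x)-\mathbb E[h]-\mathbb E[\zeta\xi]\big\|\le C\mu,\qquad 
\mathbb E[\zeta^2]\le\begin{cases}Cr^2&\text{if }\alpha=1,\\ Cr\mu^{-2}&\text{if }\alpha=0.\end{cases}$$

The weight $\zeta$ involves derivatives of an individual's response, so we cannot observe it. Nevertheless, $\mathbb E[\zeta\xi]$ is close to its empirical average, which lies in the span of the sampled responses whatever the weights are. This is Maurey's sampling argument (Pisier, 1981).

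For a generalized linear loss, each $\nabla_wf(x,\xi^i,y^i)$ is a multiple of $\xi^i$. Our search space then contains all the individual partial gradients, which Hikima et al. (2025) average into one direction.

### 3.2. Guided Zeroth-Order Method

**Algorithm 1** (Guided method with response spans)

**Input:** $x_0\in X$, $\mu$, $\alpha$, and integers $n,m,T$.

For $t=0,\dots,T-1$, perform the following steps at $x=x_t$ with fresh samples.

1. If $n\ge d$, let $S:=\mathbb R^{d+1}$. Otherwise make $n$ probes and let $S:=\operatorname{span}(\xi^1,\dots,\xi^n)\times\mathbb R$.
2. Make $m$ probes, and let $\bar h$ be the average of (4).
3. Let $\bar g$ be the average of $m$ independent copies of
$$\frac{\dim S}{2\mu}\big(f(x+\mu v,\xi^+,y^+)-f(x-\mu v,\xi^-,y^-)\big)v,$$
where $v$ is uniform on the unit sphere of $S$ and $(\xi^\pm,y^\pm)\sim D(x\pm\mu v)$.
4. Set $g:=\bar g+(I-P_S)(\bar h,0)$ and $x_{t+1}:=P_X(x-g/M)$.

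**Output:** a uniformly random element of $x_0,\dots,x_{T-1}$.

## 4. Theoretical Analysis

### 4.1. Assumptions and Definitions

Let $X\subseteq\mathbb R^{d+1}$ be closed and convex, let $1\le r\le d$, and fix $M\ge1$. Decisions in $X^+$ may be deployed. The distribution $D(x)$ is the law of $(\xi(x,\omega),y(\omega))$ for a random agent $\omega$, and these maps are jointly measurable.

**Assumption 4.1.** Every agent satisfies (2). The set $Z_\omega\subset\mathbb R^d$ is compact, and $U_\omega:\mathbb R\times Z_\omega\to\mathbb R$ is continuous and strictly increasing in its first argument.

**Assumption 4.2.** Every map $\xi(\cdot,\omega)$ is $M$-Lipschitz on $X^+$ and has norm at most $M$.

**Assumption 4.3.** The loss is $C^2$ in $(x,\xi)$. Its gradient and Hessian have norm at most $M$ for $x\in X^+$ and $\|\xi\|\le M$. For each $x\in X$, all vectors $\nabla_\xi f(x,\xi,y)$ lie in a known subspace $A(x)$ of dimension at most $r$.

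**Assumption 4.4.** On $X^+$, the gradient $\nabla F$ is $M$-Lipschitz and $\operatorname{Var}_{D(x)}f(x,\xi,y)\le M^2$. Also $F(x_0)-\inf_XF\le M$.

**Comparison with earlier assumptions.** Assumption 4.4 contains the variance and smoothness conditions of Hikima et al. (2025). The other three are stronger than their remaining conditions. In particular, Assumption 4.2 bounds the sensitivity of each agent, whereas they bound only the Wasserstein sensitivity of $D$. We do not require utilities to be concave, or linear in the payment.

**Definition 4.5.** Let $\mathcal G(x):=M\big(x-P_X(x-\nabla F(x)/M)\big)$, which equals $\nabla F(x)$ when $X=\mathbb R^{d+1}$. An algorithm knows $f$, deploys decisions adaptively, and observes one fresh agent per sample. Its *sample complexity* is the budget it needs to output $\hat x$ with $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon^2$ on every instance that satisfies the assumptions.

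### 4.2. Sample Complexity of Our Method

**Lemma 4.6.** *Under Assumptions 4.1–4.4, the estimator of Algorithm 1 satisfies*
$$\mathbb E\|g-\nabla F(x)\|^2\le C\left(\mu^2+\frac{\min\{n,d\}^2+r^2}{m\mu^2}+\frac{\mathbb E[\zeta^2]}{n}\,\mathbf 1\{n<d\}\right).$$

**Theorem 4.7.** *Suppose that Assumptions 4.1–4.4 hold and $\epsilon\in(0,1]$. Let $\alpha=1$ if $r\le\epsilon^{-2}$, and $\alpha=0$ otherwise. For suitable*
$$\mu=\Theta(\epsilon),\quad n=\Theta(\min\{r^2\epsilon^{-2},r\epsilon^{-4}\}),\quad m=\Theta(k_*^2\epsilon^{-4}),\quad T=\Theta(\epsilon^{-2}),$$
*Algorithm 1 has sample complexity $O(k_*^2\epsilon^{-6})$. All constants depend only on $M$.*

### 4.3. Lower Bounds

Each of the three terms in (3) is necessary.

**Theorem 4.8.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1]$, $d\ge\epsilon^{-2}$, $1\le r\le d$, and $L:=\log(3r/\epsilon)$, and suppose that $\epsilon L^2\le c$. Then there is a loss $f$ such that, for every randomized algorithm using at most*
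$$c\,k_*^2\,\epsilon^{-6}L^{-28}$$
*samples, some population gives $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2$. This instance satisfies Assumptions 4.1–4.4 with $M=1$, $X=\mathbb R^{d+1}$, and $x_0=0$. Its agents maximize $w^\top z+b$ minus a convex cost.*

Thus the general utilities in (2) are, up to logarithms, no harder than convex costs. Dropping utility maximization does change the answer.

**Proposition 4.9.** *Omit Assumption 4.1 and let $r=1$. Suppose that $\epsilon\in(0,1]$, $d\ge\epsilon^{-2}$, and $\epsilon L^2\le c$, where $L:=\log(3d/\epsilon)$. Then every algorithm needs at least $c\,d^2\epsilon^{-6}L^{-12}$ samples. This holds even if the loss is affine in $\xi$ and every response is a monotone map of $w$.*

## 5. Applications

In both examples, $X$ is bounded and Assumptions 4.2 and 4.4 remain conditions on the population. The bounds are independent of $d$ whenever the Euclidean constant $M$ is.

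### 5.1. Multiproduct Pricing

Let $-w$ be the prices of divisible goods and $-b$ a fixed fee. Model (2) allows arbitrary income effects. With marginal costs $c$, the negative profit $(w+c)^\top\xi+b$ has rank one. Hence $O(\min\{d^2\epsilon^{-6},\epsilon^{-10}\})$ samples suffice. A smooth nonlinear cost of $j$ shared resources raises the rank to at most $j+1$. If utilities are linear in money, demand does not depend on $b$, and no fee has to be charged.

### 5.2. Strategic Classification

Suppose that each agent maximizes an unknown increasing reward for its score minus an unknown manipulation cost. The logistic loss has $A(x)=\operatorname{span}(w)$, so the same bound holds.

Unit-demand choices and threshold rewards make individual responses jump. They violate Assumption 4.2, so our results do not cover those versions of the two applications, which are the ones simulated by Hikima et al. (2025).

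## 6. Conclusion

For rational agents and a known loss of rank $r$, the dimension in the black-box rate $d^2\epsilon^{-6}$ is replaced by $\min\{d,r^2\epsilon^{-2},r\epsilon^{-4}\}$. Under the conditions of Theorem 4.8, this is optimal up to logarithms. Lower bounds for $d<\epsilon^{-2}$, the exact logarithmic factors, and discontinuous individual responses are not treated here.

## A. Proofs of the Upper Bound

### A.1. Technical Lemmas

Both lemmas are classical. We prove the first in the generality needed here, by the expenditure-function argument of McKenzie (1957).

**Technical Lemma A.1 (Slutsky symmetry).** *Suppose that Assumptions 4.1 and 4.2 hold and $\xi(\cdot,\omega)$ is differentiable at $(w_0,b_0)\in X^+$. Put $J:=\partial_w\xi$ and $\beta:=\partial_b\xi$. Then $J-\beta\xi^\top$ is symmetric at that point.*

*Proof.* Let $U_0$ be the agent's maximal utility at $(w_0,b_0)$. Define
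$$\mathcal K:=\{(s,z)\in\mathbb R\times Z_\omega:U_\omega(s,z)\ge U_0\},\qquad e(w):=\sup_{(s,z)\in\mathcal K}(w^\top z-s).$$
Strict monotonicity gives $s\ge w_0^\top z+b_0$ on $\mathcal K$, and equality is attained at the agent's choice. Hence $e(w_0)=-b_0$. Since $\mathcal K$ is closed, $s$ is bounded below on it, and $Z_\omega$ is compact, the supremum is always attained. Thus $e$ is finite, convex, and continuous.

Let $w$ be near $w_0$. At the decision $(w,-e(w))$, a maximizer in the definition of $e(w)$ gives utility at least $U_0$. Therefore so does $z:=\xi((w,-e(w)),\omega)$. This means $(w^\top z-e(w),z)\in\mathcal K$, which implies $z\in\partial e(w)$.

This selection of subgradients is continuous. So $e$ is $C^1$ near $w_0$, with $\nabla e(w)=\xi((w,-e(w)),\omega)$. By the chain rule, $\nabla e$ is differentiable at $w_0$ with derivative $J-\beta\xi^\top$. A second Fréchet derivative is symmetric. ∎

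**Technical Lemma A.2** (Nualart, 2006, Section 1.3). *Let $x'\sim\mathcal N(x,\Gamma)$ with $\Gamma\succ0$, and let $V$ be a compactly supported Lipschitz vector field. Put $\delta:=V^\top\Gamma^{-1}(x'-x)-\operatorname{div}V$. For every map $\xi$ that is Lipschitz near the support of $V$,*
$$\mathbb E[(D\xi)V]=\mathbb E[\delta\,\xi],\qquad \mathbb E[\delta^2]=\mathbb E[V^\top\Gamma^{-1}V]+\mathbb E\operatorname{tr}\big((DV)^2\big).$$

For smooth maps these identities follow by integration by parts, and mollification gives the Lipschitz case.

### A.2. Proof of Lemma 3.1

The point $x'$ has a density. By Rademacher's and Fubini's theorems, $\xi(\cdot,\omega)$ is almost surely differentiable at $x'$ on the event $\theta>0$. Lemma A.1 gives $J^\top q=Jq-\beta\,\xi^\top q+\xi\,\beta^\top q$. Equivalently,
$$\theta J^\top q=(D\xi)V+\theta(\beta^\top q)\,\xi.\tag{5}$$

For fixed $\omega$, the field $x'\mapsto V$ is bounded by $C$, is $C$-Lipschitz, and is supported in $\{\|x'-x\|\le1/2\}$. It takes values in $E$, on which $\Sigma$ acts as multiplication by $\lambda$. Lemma A.2 with $\Gamma=\mu^2\Sigma$ therefore applies, with $\delta=V^\top u/(\lambda\mu)-\operatorname{div}V$. Define
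$$\zeta:=\delta-\alpha\frac{V^\top u}{\lambda\mu}+\theta\,\beta^\top q.$$
Equations (4) and (5) and the first identity of Lemma A.2 give
$$\mathbb E[h]+\mathbb E[\zeta\xi]=\mathbb E\big[\theta\big(\nabla_wf(x,\xi,y)+J^\top\nabla_\xi f(x,\xi,y)\big)\big].\tag{6}$$

By dominated convergence, for almost every $x'\in X^+$,
$$\nabla_wF(x')=\mathbb E_\omega\big[\nabla_wf(x',\xi,y)+J^\top\nabla_\xi f(x',\xi,y)\big].$$
Hence (6) is within $C\,\mathbb E\|x'-x\|$ of $\mathbb E[\theta\nabla_wF(x')]$. The latter is within $C\,\mathbb E\|x'-x\|$ of $\nabla_wF(x)$, because $\nabla F$ is bounded and Lipschitz and $1-\theta\le2\|x'-x\|$. Since $\mathbb E\|u\|^2\le2$, the first claim follows.

The matrix $DV$ has rank at most $r+1$ and norm at most $C$. So both $|\operatorname{div}V|$ and $|\operatorname{tr}((DV)^2)|$ are at most $Cr$. If $\alpha=1$, then $\zeta=-\operatorname{div}V+\theta\beta^\top q$, and $|\zeta|\le Cr$. If $\alpha=0$, the second identity of Lemma A.2 gives
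$$\mathbb E\zeta^2\le C/(\lambda\mu^2)+Cr\le Cr\mu^{-2}.\qquad∎$$

### A.3. Proof of Lemma 4.6

Condition on $S$, whose dimension is at most $\min\{n,d\}+1$. By the divergence theorem, $\mathbb E\bar g=P_S\mathbb E\nabla F(x+\mu v')$, where $v'$ is uniform on the unit ball of $S$. The difference of losses in step 3 has second moment at most $C$. Therefore
$$\mathbb E\|\bar g-P_S\nabla F(x)\|^2\le M^2\mu^2+\frac{C\min\{n,d\}^2}{m\mu^2}.$$
This proves the lemma when $n\ge d$.

Suppose that $n<d$. The vector $(\frac1n\sum_i\zeta^i\xi^i,0)$ formed from the probes of step 1 lies in $S$. Hence
$$\mathbb E\big\|(I-P_S)(\mathbb E[\zeta\xi],0)\big\|^2\le M^2\,\mathbb E[\zeta^2]/n.$$
Also $\mathbb E\|\bar h-\mathbb Eh\|^2\le Cr^2/(m\mu^2)$, since $1/\lambda\le r+1$. The space $S$ contains the $b$-axis, so Lemma 3.1 gives
$$\mathbb E\|(I-P_S)(g-\nabla F(x))\|^2\le C\Big(\mu^2+\frac{r^2}{m\mu^2}+\frac{\mathbb E\zeta^2}{n}\Big).$$
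Adding the two orthogonal components completes the proof. ∎

### A.4. Proof of Theorem 4.7

Take $\mu$ to be a small multiple of $\epsilon$. Then $\mathbb E\zeta^2\le C\min\{r^2,r\epsilon^{-2}\}$. Since $r\le k_*$, Lemma 4.6 allows us to choose $n$ and $m$ of the stated orders so that $e_t:=g_t-\nabla F(x_t)$ satisfies $\mathbb E\|e_t\|^2\le\epsilon^2/20$.

The rest is the standard projected-gradient argument (Ghadimi et al., 2016). Put $\hat{\mathcal G}_t:=M(x_t-x_{t+1})$. The properties of projections give $g_t^\top\hat{\mathcal G}_t\ge\|\hat{\mathcal G}_t\|^2$ and $\|\mathcal G(x_t)-\hat{\mathcal G}_t\|\le\|e_t\|$. By smoothness,
$$M\big(F(x_{t+1})-F(x_t)\big)\le-\tfrac12\|\hat{\mathcal G}_t\|^2+\|e_t\|\|\hat{\mathcal G}_t\|\le-\tfrac14\|\hat{\mathcal G}_t\|^2+\|e_t\|^2.$$
Summing over $t$ yields $\mathbb E\|\mathcal G(\hat x)\|^2\le8M^2/T+\epsilon^2/2$. Take $T=\lceil16M^2\epsilon^{-2}\rceil$. Each iteration uses at most $\min\{n,d\}+3m$ samples. ∎

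## B. Proofs of the Lower Bounds

Notation in this appendix is local, and $C,c$ denote absolute constants.

Section B.1 builds an objective whose stationary points lie at the end of a chain of $T$ hidden directions. Each direction is locked by a hidden key in $\mathbb R^k$. Section B.2 bounds the cost of finding the keys from noisy scalars. Section B.3 constructs rational agents whose responses reveal no more than those scalars.

We work in enlarged units and rescale at the end. Replacing $r$ by $\min\{r,\lfloor d/3\rfloor\}$, with $L$ unchanged, alters $k_*$ by at most a constant factor. So assume $r\le d/3$. For small absolute constants $c_0,c_1$, put
$$\rho:=\frac{c_1}{\epsilon L^2},\qquad T:=\lfloor c_0\rho^2\rfloor,\qquad k:=\big\lfloor\min\{d/3,\ r^2\rho^2,\ r\rho^4\}\big\rfloor,\qquad d':=\lfloor d/3\rfloor.$$
The hypothesis $\epsilon L^2\le c$ lets us assume that $\rho$ exceeds any given absolute constant. We have $\lfloor\rho^2\rfloor\le k\le k_*$ and $\log k\le CL$.

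Write $w=(s,z,p)\in\mathbb R^r\times\mathbb R^k\times\mathbb R^{d'}$. Neither responses nor losses will depend on $b$ or on the remaining coordinates of $w$.

### B.1. The Objective

The hidden parameters are orthonormal vectors $u_1,\dots,u_T\in\mathbb R^{d'}$ and keys $\kappa_1,\dots,\kappa_T\in\{\pm k^{-1/2}\}^k$. Put $p_t:=u_t^\top p$, $p_0:=4$, and $e_t:=\kappa_t^\top z$.

Fix the following smooth functions.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and lies strictly between these values on $(1,2)$.
- $\psi$ vanishes on $[-\frac12,\frac12]$ and satisfies $0\le\psi'\le1$. Its derivative is $1$ on $(-\infty,-1]\cup[1,3]$ and $0$ on $[4,\infty)$.
- $\varsigma(v)$ is a fixed function of $\|v\|^2$. It equals $\sqrt{1-\|v\|^2}$ for $\|v\|\le\frac12$ and vanishes for $\|v\|\ge\frac34$.

For a constant $A\ge1$ chosen below, define
$$\nu(v):=1-\chi(\|v\|/A),\qquad \ell:=\max\{4A,\ \rho/\sqrt r\},\qquad \sigma:=\frac{\ell}{\rho\sqrt r},\qquad \varpi(s):=\frac{\|(\nabla\varsigma)(s/\ell)\|^2}{r}.$$
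These choices give
$$\sigma\le1,\qquad \sigma\rho^2\le\ell^2,\qquad \sigma^2k\le16A^2\rho^2,\qquad \|\nabla\varpi\|\le C/\rho,\qquad\|\nabla^2\varpi\|\le C/\rho^2.\tag{7}$$
The third inequality is where the last two terms of (3) enter. Next define
$$a_t:=\chi(p_{t-1}-1)\Big[1-\chi\Big(1+\sum_{j\ge t}\chi(p_j)\Big)\Big],\qquad \gamma_t:=\tfrac12\nu(s)\nu(z)a_t,\qquad \phi:=\sum_t\gamma_t\sin e_t,$$
$$G_1:=-\nu(z)\sum_ta_t\,\chi(8e_t)(1+\sin p_t),\qquad G:=G_1-A\sum_t\psi(p_t),$$
$$H:=-2\phi+\frac{\phi^2}{\rho^2}+\frac{\sigma^2}{1+\varpi}\sum_t\frac{\|\nabla_s\gamma_t\|^2}{1-\gamma_t^2}.$$
The factor $a_t$ selects the current stage. The term $-2\phi$ pulls $z$ toward the current key, and $G_1$ pushes $p_t$ upward once that key is reached. The last two terms of $H$ are by-products of Section B.3.

**Technical Lemma B.1.** *At each point, at most one $a_t$ is nonzero, and every other $a_j$ vanishes together with its derivatives. The values, gradients, and Hessians of $\gamma_t$, $\phi$, $G_1$, and $G_1+H$ are bounded by an absolute constant $C_0$ that does not depend on $A$.*

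*Proof.* If $a_t\ne0$, then $p_{t-1}>2$. Thus $\chi(p_{t-1})=1$, and $a_j=0$ for all $j<t$. At a zero of $a_j$, one of its two factors vanishes to infinite order.

Where $a_t\neq0$, we have $\sum_{j\ge t}\chi(p_j)<1$. Nonnegativity of $\chi$ implies $\chi'^2\le2\|\chi''\|_\infty\chi$, so this sum has bounded gradient there. Its Hessian is diagonal in the orthonormal system $(u_j)$, with bounded entries. Hence $a_t$ has bounded first and second derivatives.

The remaining bounds follow from the product rule, (7), the inequality $\gamma_t\le\frac12$, and the formula $\nabla_s\gamma_t=\frac12\nabla\nu(s)\nu(z)a_t$. ∎

Set $A:=C_0+1$. For a large constant $C_1$, let
$$\eta(w):=1-\chi\Big(\frac{\|w\|}{2\rho}\Big),\qquad Q(w):=C_1\rho^2\int_0^{\|w\|/\rho}\chi,$$
$$F:=Q+\eta\Big[\tfrac12\|s\|^2+\tfrac12\|z\|^2+G+H\Big].\tag{8}$$
On $\{\|w\|\le8\rho\}$, both $G$ and the bracket have value $O(\rho^2)$, gradient $O(\rho)$, and Hessian $O(1)$. Here we use $\sum_t|\psi(p_t)|\le\sqrt T\|p\|$. Consequently $\|\nabla^2F\|\le C$ everywhere, and $F(0)-\inf F\le C\rho^2$.

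**Technical Lemma B.2.** *If $\|w\|\ge2\rho$ or $|p_T|<\frac12$, then $\|\nabla F(w)\|\ge\frac1{10}$.*

*Proof.* For $\|w\|\ge2\rho$, we have $\|\nabla Q\|=C_1\rho$. This dominates $\|\nabla(F-Q)\|$ when $C_1$ is large.

Now suppose that $\|w\|<2\rho$, $|p_T|<\frac12$, and $\|\nabla F(w)\|<\frac1{10}$. Then $\eta=1$ near $w$, and $\nabla Q=\vartheta w$ for some $\vartheta\ge0$. We have
$$w^\top\nabla F\ge\vartheta\|w\|^2-4AT-C_0\|w\|.$$
If $\vartheta>0$, then $\|w\|\ge\rho$. Hence $\vartheta\le4Ac_0+A/\rho\le\frac1{10}$.

The $(s,z)$-component of the gradient gives $\|(s,z)\|\le C_0+\frac1{10}<A$. So $\nu(s)=\nu(z)=1$ near $w$.

If $p_j\le-1$ or $p_j\in[1,3]$, the derivative of $F$ along $u_j$ is at most $\frac3{10}-A+C_0=-\frac7{10}$, which is impossible. Thus every $p_j$ lies in $(-1,1)\cup(3,\infty)$. Let $t-1$ be the last index with $p_{t-1}>3$. Then $t\le T$, $|p_t|<1$, and $a_t=1$ near $w$. Locally,
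$$G_1+H=-\chi(8e_t)(1+\sin p_t)-\sin e_t+\frac{\sin^2e_t}{4\rho^2}.$$

The derivative of $F$ along $\kappa_t$ is at most $(1+\vartheta)e_t-\cos e_t+\rho^{-2}$. This expression is nondecreasing in $e_t$ and is below $-\frac12$ at $e_t=\frac14$. So $e_t>\frac14$, and $\chi(8e_t)=1$. The derivative along $u_t$ is then at most $\frac1{10}-\cos1<-\frac25$, a contradiction. ∎

### B.2. The Cost of Finding the Keys

The *scalar oracle* accepts queries with $\|w\|\le8\rho$. It returns the exact values and gradients of $G$ and of all $\gamma_t$. It also returns $\phi(w)+\rho^2g$, where $g$ is a fresh standard normal variable.

**Technical Lemma B.3.** *Draw the orthonormal frame and the keys uniformly and independently. If an algorithm makes $N\le cTk^2\rho^4$ queries to the scalar oracle, then with probability at least $0.9$ all of them satisfy $|p_T|<\frac12$.*

*Proof.* Fix the algorithm's random seed. Say that a query *opens* key $t$ if $\|z\|\le2A$ and $e_t\ge\frac18$.

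Define a staged oracle with a counter $t$, initially $1$. On receiving a query, it increments $t$ for as long as the query opens key $t$, and it stops if $t$ reaches $T+1$. Otherwise it answers like the scalar oracle, with $u_t,\dots,u_T$ replaced by zero and the $t$-th term of $G_1$ deleted. This answer depends only on $u_{<t}$, $\kappa_{\le t}$, and the noise. The key $\kappa_t$ enters only through the term $\gamma_t\sin e_t$ of the noisy scalar.

*Step 1: the oracles agree.* Couple their noises, and consider a query answered in stage $t$. It does not open key $t$, so the deleted term vanishes near it. The two answers therefore coincide if $|p_j|<\frac12$ for all $j\ge t$.

In the staged process, the event that query $i$ is answered in stage $t$ is determined by $u_{<t}$, the keys, and the noise. On this event, so is the query. Given these variables, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d'-T$. By spherical concentration and a union bound over $i,t,j$, the condition above fails with probability at most
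$$2NT^2\exp\Big(-\frac{d'-T}{512\rho^2}\Big)\le0.05.$$
The last inequality uses $\log(NT^2)\le CL$ and $d'/\rho^2\ge L^4/(4c_1^2)$.

*Step 2: each stage is likely to be long.* Let $N_0:=\lfloor c_2k^2\rho^4\rfloor$. Condition on the frame, the earlier keys, and the history until the counter reaches $t$. The key $\kappa:=\kappa_t$ is still uniform. Starting with the pending query, give $N_0$ stage-$t$ answers, ignoring any openings. Let $\mathcal T$ be this transcript and $\mathbb P_\kappa$ its law given $\kappa$.

Let $\kappa^{(j)}$ be $\kappa$ with its $j$-th sign flipped. The flip changes the mean of the noisy scalar by at most $|z_j|/\sqrt k$, and it has no effect unless $\|z\|\le2A$. Independence of the signs, convexity of relative entropy, and the chain rule give
$$I(\kappa;\mathcal T)\le\sum_jI(\kappa_j;\mathcal T\mid\kappa_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_\kappa\|\mathbb P_{\kappa^{(j)}})\le\frac{2A^2N_0}{k\rho^4}\le2A^2c_2k.$$
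In this display, subscripts denote coordinates of $\kappa$.

By Hoeffding's inequality, the $N_0$ queries open an independent copy of $\kappa$ with probability at most
$$N_0e^{-k/(512A^2)}\le e^{-k/(1024A^2)},$$
since $k\ge\lfloor\rho^2\rfloor$ is large. By data processing, they open $\kappa$ itself with probability at most
$$\frac{I(\kappa;\mathcal T)+\log2}{k/(1024A^2)}\le\frac12$$
for small $c_2$. So, given the past, stage $t$ answers at least $N_0$ queries with probability at least $\frac12$.

*Step 3: summing over stages.* Extend the algorithm by dummy queries, and count stages that are never reached as long. By Step 2, at least $T/4$ stages are long with probability at least $1-e^{-T/8}\ge0.95$. On this event, if $N\le TN_0/4$, every query is answered in a stage $t\le T$. Combining this with Step 1 proves the claim. ∎

### B.3. A Rational Population That Reveals One Scalar

A rational response is the gradient of a potential. If the potential contains $\phi$, the response contains $\nabla\phi$, which would expose the key. We cancel this information exactly by completing $\gamma_t\sin e_t$ to an isometric immersion of the flat plane. The device is inspired by the sine–cosine perturbations of Nash (1954).

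Let $\Lambda^2:=C_2L$ for a large constant $C_2$. A *truncated normal* is $g\mathbf 1\{|g|\le\Lambda\}$ for standard normal $g$. It has mean zero and variance $\tau^2\in[\frac12,1]$.

Each agent has a uniform label $y\in\{0,1\}$. It also has coefficients $g_*,g_0,g_{t1},g_{t2},g_{t3}\in\mathbb R$, $g\in\mathbb R^r$, and $g'\in\mathbb R^k$, whose entries are independent truncated normals. Put $K:=[\kappa_1,\dots,\kappa_T]$, and assume $\|K\|\le2$. Define
$$Y(s):=g^\top s/\ell+g_0\,\varsigma(s/\ell),\qquad\bar\gamma_t:=\sqrt{1-\gamma_t^2}.$$
The potentials for the two labels are $v_0:=s_1G/\rho$ and
$$v_1:=\sigma\Big[Y\cdot\big(\rho^2(1+g_*)-\phi\big)+\sum_t\big(g_{t1}\gamma_t\cos e_t+g_{t2}\bar\gamma_t\sin e_t+g_{t3}\bar\gamma_t\cos e_t\big)+z^\top(4I-KK^\top)^{1/2}g'\Big].$$
Let $\pi(w):=\eta(w/2)\,w$. This map is the identity for $\|w\|\le4\rho$ and vanishes for $\|w\|\ge8\rho$. For a large constant $C_3$, let $W(w):=C_3\Lambda^2\rho\sqrt{\rho^2+\|w\|^2}$. The agent's response is
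$$\xi:=\nabla(W+v_y\circ\pi)(w).$$
The loss is
$$f(w,\xi,y):=Q(w)+\eta(w)\Big[\tfrac12\|s\|^2+\tfrac12\|z\|^2+2f_y\big(w,\xi-\nabla W(w)\big)\Big],$$
where
$$f_0(w,\xi):=\rho\,\xi_{s_1},\qquad f_1(w,\xi):=\frac{\|\xi_s\|^2}{\tau^2(1+\varpi(s))}-\rho^2(1+\tau^2).$$
It does not involve the hidden parameters. It has rank at most $r$, because it uses only the $s$-block of $\xi$.

**Technical Lemma B.4.** *If $\|K\|\le2$, the following hold.*

1. *Each response has norm at most $C\Lambda^2\rho$ and is $C\Lambda^2$-Lipschitz. It maximizes $w^\top\xi$ minus a continuous convex cost on a closed ball.*
2. *The expected loss is the function $F$ in (8).*
3. *If the coefficients are not truncated, a sample at $w$ can be simulated exactly from one answer of the scalar oracle at $\pi(w)$.*

*Proof of 1.* We have $\|\nabla Y\|\le C\Lambda\sqrt r/\ell$ and $\|\nabla^2Y\|\le C\Lambda/\ell^2$. The definition of $\sigma$ and (7) give
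$$\sigma\rho^2\|\nabla Y\|\le C\Lambda\rho,\qquad\sigma\rho^2\|\nabla^2Y\|\le C\Lambda.$$
On the support of $\phi$, we have $\|s\|\le2A$, so $\sigma|Y|\le C\Lambda$. The first term of $v_1$ therefore has gradient at most $C\Lambda^2\rho$ and Hessian at most $C\Lambda^2$.

In the sum, write $\bar\gamma_t=1+(\bar\gamma_t-1)$. By Lemma B.1, the terms containing $\gamma_t$ or $\bar\gamma_t-1$ contribute $O(\Lambda)$ to both derivatives. The remaining terms have gradient $O(\Lambda\sqrt T)$ and Hessian $O(\Lambda)$, since $\|K\|\le2$.

The last term of $v_1$ is linear. Its gradient is at most $2\sigma\Lambda\sqrt k\le C\Lambda\rho$, by (7).

On $\{\|w\|\le8\rho\}$, the potential $v_0$ has gradient $O(\rho)$ and Hessian $O(1)$. Since $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/\rho$, both functions $v_y\circ\pi$ have gradient at most $C\Lambda^2\rho$ and Hessian at most $C\Lambda^2$. They are constant for $\|w\|\ge8\rho$. Inside that ball, $\nabla^2W\succeq65^{-3/2}C_3\Lambda^2I$. So $W+v_y\circ\pi$ is convex for large $C_3$, and its gradient has the claimed bounds.

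Take the agent's cost to be the convex conjugate of $W+v_y\circ\pi$, on the ball of radius $R:=C_3\Lambda^2\rho$. Near the boundary of this ball, the conjugate equals $W^*(\xi)=-\rho\sqrt{R^2-\|\xi\|^2}$ plus a constant. It is therefore continuous on the closed ball. Fenchel's equality shows that the response is a maximizer.

*Proof of 2.* On the support of $\eta$, we have $\xi-\nabla W=\nabla v_y$. Since $G$ does not depend on $s$, label $0$ gives $f_0=G$.

For label $1$, write
$$\nabla v_1=\sigma\big(\rho^2(1+g_*)-\phi\big)\nabla Y+\sigma B.\tag{9}$$
Here $B$ is $-Y\nabla\phi$ plus the gradients of the last two terms in the bracket defining $v_1$. The pair $(\nabla Y,B)$ is linear in the coefficients and does not involve $g_*$.

Where $\nabla\phi\ne0$, we have $\|s\|\le\ell/2$. There $Y(s)$ is the inner product of $(g,g_0)$ with the unit vector $(s/\ell,\varsigma(s/\ell))$, and a unit vector is orthogonal to its derivatives. Thus $\mathbb EY^2=\tau^2$ and $\mathbb E[Y\nabla Y]=0$. It follows that $B$ and $\nabla Y$ are uncorrelated at every point.

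Now consider
$$\Gamma_t:=(\gamma_t,\bar\gamma_t)\otimes(\sin e_t,\cos e_t)\in\mathbb R^4.$$
Both factors are unit vectors, so the cross terms cancel in
$$D\Gamma_t^\top D\Gamma_t=\nabla e_t\nabla e_t^\top+\frac{\nabla\gamma_t\nabla\gamma_t^\top}{1-\gamma_t^2}.$$
In $B$, the gradients of the four coordinates of $\Gamma_t$ have coefficients $-Y,g_{t1},g_{t2},g_{t3}$. The coefficient $Y$ is shared by all $t$. However, at most one vector $\nabla(\gamma_t\sin e_t)$ is nonzero, by Lemma B.1, so sharing creates no cross terms. Finally, $\sum_t\nabla e_t\nabla e_t^\top$ equals $KK^\top$ on the $z$-block, and the linear term adds $4I-KK^\top$ there. Therefore
$$\operatorname{Cov}B=\tau^2\Big(4P_z+\sum_t\frac{\nabla\gamma_t\nabla\gamma_t^\top}{1-\gamma_t^2}\Big),\tag{10}$$
where $P_z$ projects onto the $z$-block. The keys do not appear in (10).

Since $\sigma^2\mathbb E\|\nabla Y\|^2=\tau^2(1+\varpi)/\rho^2$, equations (9) and (10) give
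$$\mathbb E\|\nabla_sv_1\|^2=\frac{\tau^2(1+\varpi)}{\rho^2}\big(\rho^4\tau^2+(\rho^2-\phi)^2\big)+\tau^2\sigma^2\sum_t\frac{\|\nabla_s\gamma_t\|^2}{1-\gamma_t^2}.$$
Thus $\mathbb Ef_1=H$. Averaging over the two labels gives (8).

*Proof of 3.* The maps $W$ and $\pi$ are known, so it suffices to simulate $\nabla v_y$ at $\pi(w)$. For label $0$, this vector is determined by $G$ and $\nabla G$.

For label $1$ without truncation, the computation above holds with $\tau=1$. The vectors $\nabla Y$ and $B$ are jointly Gaussian and uncorrelated, hence independent. They are also independent of $g_*$. The law of $\nabla Y$ is known, and by (10) the law of $B$ is determined by the oracle's exact outputs. The remaining factor $\rho^2(1+g_*)-\phi$ in (9) has the law of $\rho^2$ minus the oracle's noisy scalar. ∎

### B.4. Proof of Theorem 4.8

Draw the hidden parameters as in Lemma B.3. For a $k\times T$ matrix of independent random signs, the operator norm is at most $\sqrt k+C\sqrt T+a$ with probability at least $1-2e^{-ca^2}$ (Vershynin, 2012, Theorem 5.39). Since $T\le2c_0k$, we have $\|K\|\le2$ with probability at least $0.9$.

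Consider an algorithm with budget $N$, where $N+1\le cTk^2\rho^4$. The sampled agents have at most $e^{CL}$ coefficients in total. For large $C_2$, none of them is truncated with probability at least $0.9$.

By Lemma B.4(3), the run without truncation can be simulated with the scalar oracle. Append $\pi(\hat w)$ as a last query, where $\hat w$ is the output. Lemmas B.2 and B.3 show that, with probability at least $0.7$, both $\|K\|\le2$ and $\|\nabla F(\hat w)\|\ge\frac1{10}$. Hence some fixed parameters with $\|K\|\le2$ give
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac1{200}.$$

It remains to rescale. Choose $C_4$ to be at least the constant in Lemma B.4(1). On $\{\|\xi\|\le C_4\Lambda^2\rho\}$, the bounds (7) and $\|\nabla^jW\|\le C\Lambda^2\rho^{2-j}$ for $j=1,2,3$ give
$$|f-Q|\le C\Lambda^4\rho^2,\qquad\|\nabla_w^i\nabla_\xi^jf\|\le C\Lambda^{4-2j}\rho^{2-i-j}\quad(1\le i+j\le2).$$
Divide decisions by $\rho$, responses by $C_4\Lambda^2\rho$, and the loss by $C_5\Lambda^4\rho^2$. For large $C_5$, Assumptions 4.1–4.4 then hold with $M=1$.

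The gradient of the objective is divided by $C_5\Lambda^4\rho=C_5C_2^2c_1/\epsilon$. For small $c_1$, its expected squared norm at the output therefore exceeds $\epsilon^2$. Finally, $k\ge ck_*L^{-8}$, so
$$Tk^2\rho^4\ge ck^2\rho^6\ge c\,k_*^2\,\epsilon^{-6}L^{-28}.\qquad∎$$

### B.5. Proof of Proposition 4.9

Take $r=1$, $k=\lfloor d/3\rfloor$, and $L=\log(3d/\epsilon)$. Lemma B.3 still applies, since it uses only $k\ge\lfloor\rho^2\rfloor$ and $\log k\le CL$.

Keep the agents with label $0$. Let $\mathbf e$ be the unit vector of the $s$-axis. Give the agents with label $1$ the response
$$\nabla W(w)+\big(\rho(1+g_*)-\phi(\pi(w))/\rho\big)\,\mathbf e,$$
and set $f_1(w,\xi):=2\rho\,\xi_s-2\rho^2$. The second term of the response has derivative $O(1/\rho)$, supported in $\{\|w\|\le8\rho\}$. There $\nabla^2W$ dominates it, so the response is monotone.

The expected loss is (8) with $H=-2\phi$, for which the proofs of Lemmas B.1 and B.2 are unchanged. Without truncation, each sample can be simulated from the scalar oracle's answer. The argument of Section B.4 then gives the lower bound $ck^2\rho^6\ge c\,d^2\epsilon^{-6}L^{-12}$. ∎
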